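# Near-Optimal Sparsification of Directed Graphs for SimRank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimRank measures the similarity $s(a,b)$ of two nodes by how soon random walks started from them meet. With decay factor $C$, a score depends on walks of length about $1/(1-C)$, and the usual error estimates lose a power of this length whenever the graph is altered.

We prove that this loss can be made polylogarithmic. For every directed graph on $n$ nodes, every given $C<1$ and every $\varepsilon\le 1/2$, there is a reweighted subgraph with
$$\frac n\varepsilon\cdot\operatorname{polylog}\frac{n}{\varepsilon(1-C)}$$
links that preserves all distances $1-s(a,b)$ within a factor $1\pm\varepsilon$. For $C\ge1/2$ and $1/n\le\varepsilon\le1/8$, this size is optimal up to the polylogarithmic factor. The same upper bound holds for the expected meeting times of two simultaneous walks, provided they are finite, with the largest of them in place of $1/(1-C)$.

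The subgraph is found in randomized polynomial time in real arithmetic. If an absolute error $\varepsilon$ suffices, a subgraph with $1/\varepsilon^2$ in place of $1/\varepsilon$ is found in nearly linear time.

## 1. INTRODUCTION

SimRank [10] regards two objects as similar when similar objects refer to them. Lizorkin, Velikhov, Grinev and Turdakov [12] determined how many iterations a given accuracy requires, reduced the cost of an iteration, and showed that small *scores* can be sieved out with a controlled error. They identified access to the *graph* as the remaining bottleneck. As future work, they asked for subgraphs that fit into main memory and can stand in for the complete graph in the computation.

This leads to a basic question: how many links does SimRank really depend on? If one subgraph must preserve all scores exactly, it may need $\Omega(n^2)$ links (Sect. 6). We answer the question for a prescribed accuracy, up to polylogarithmic factors.

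There are two obstacles. Firstly, errors accumulate along a walk. The routine analysis of sampling in-neighbours requires about $\varepsilon^{-2}(1-C)^{-2}\log n$ samples per node, and it gives only an absolute error. This says little when $C$ is close to 1, where the scores may all be close to 1 and the ranking is carried by the small distances $d(a,b)=1-s(a,b)$.

Secondly, SimRank concerns two walks that are stopped when they meet. They form a Markov chain with $n^2$ states, and a sparsifier of that chain need not come from any graph on $n$ nodes. Changing one link changes the chain in about $n$ places at once.

Let $m$ be the number of links, and let $\tilde O$ hide factors polylogarithmic in $n$, $1/\varepsilon$ and $1/(1-C)$. The contributions of this paper are as follows.

- For each given $C$, every weighted directed graph has a reweighted subgraph with $\tilde O(n/\varepsilon)$ links that preserves every $d(a,b)$ with **relative** error $\varepsilon$ (Theorem 1). The construction computes SimRank scores along the way, so this is a compression result.
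- Finite expected meeting times can be preserved in the same way, with a polylogarithmic dependence on the largest of them (Corollary 2).
- For absolute error $\varepsilon$, a subgraph with $\tilde O(n/\varepsilon^2)$ links is found in randomized time $\tilde O(m+n)$ without computing any score. It serves all decay factors up to $C$ at once (Theorem 2).
- For $C\ge1/2$ and $1/n\le\varepsilon\le1/8$, some graphs require $\Omega(n/\varepsilon)$ links. Without reweighting, constant relative error can require $\Omega(n^2)$ links when $1-C=\Theta(1/n)$ (Propositions 7 and 8).

Sect. 2 fixes the notation. Sect. 3 proves the energy estimate that replaces the length of a walk by its logarithm. Sect. 4 develops the sparsification techniques and combines them into an algorithm. Sect. 5 discusses related work, Sect. 6 gives the lower bounds, and Sect. 7 lists open questions.

## 2. SIMRANK OVERVIEW

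Let $G(V,E)$ be a directed graph with $n\ge2$ nodes and positive link weights. Loops are allowed, and $I(x)$ denotes the set of in-neighbours of $x$. For $y\in I(x)$, let $P(x,y)$ be the weight of the link $(y,x)$ divided by the total weight entering $x$. All other entries of $P$ are zero.

Thus $P$ is a *walk matrix*: it is non-negative, and each row sums to 1 or is zero. A pair $(x,y)$ with $P(x,y)>0$ is an *arc* with *tail* $x$ and *head* $y$, so arcs are reversed links. A *reweighted subgraph* is given by a walk matrix on $V$ whose arcs are among those of $P$.

For $0<C<1$, SimRank is the unique solution of
$$s(a,a)=1,\qquad s(a,b)=C\sum_{i,j}P(a,i)P(b,j)\,s(i,j)\quad(a\ne b).\tag{1}$$
With unit weights this is the definition of [10]. We put $d=1-s$ and use three known properties.

1. $s(a,b)=\mathbb E\,C^{t_{ab}}$, where $t_{ab}\in\{0,1,\dots,\infty\}$ is the first time at which independent simultaneous $P$-walks from $a$ and $b$ occupy the same node. A walk that cannot move disappears. In particular, $1-C\le d(a,b)\le1$ for $a\ne b$.
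2. The function $d$ satisfies the triangle inequality.
3. The matrix $s$ is positive semidefinite. Hence there are vectors $\xi_a$ with $d(a,b)=\frac12|\xi_a-\xi_b|^2$.

Property 1 is from [10]. The other two follow from the coalescing walks of [8]. Start a walk at every node, let walks move together once they meet, and stop all of them at a common independent time that is at least $t$ with probability $C^t$. Having met is then a random equivalence relation, and $s$ is the expectation of its indicator matrix.

Throughout, $0<\varepsilon\le1/2$ and
$$c=\sqrt C,\qquad N=\frac{n}{\varepsilon(1-C)},\qquad L=\log N,\qquad \delta=\frac{\varepsilon(1-C)^2}{100n^2}.$$
Logarithms are natural. We write $A\lesssim B$, or $A=\tilde O(B)$, if $A\le O(L^{O(1)})B$ with absolute constants. Running times refer to real arithmetic with Gaussian sampling. Theorem 1 also uses symmetric eigendecomposition as a polynomial-time primitive.

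## 3. ENERGY ESTIMATE FOR A PAIR OF WALKS

Equation (1) is quadratic in $P$. We make it linear by letting the walks move in turn.

Let $\Omega=V\times V\times\{0,1\}$, and call the states $(x,x,0)$ *met*. A *context* is a pair $\omega=(z,i)\in V\times\{0,1\}$. A *move* consists of an arc $(x,y)$ and a context, and it leads
$$\text{from }\ p=[x,\omega]:=(x,z,i)\quad\text{ to }\quad q=[\omega,y]:=(z,y,1-i).$$
Put $M(p,q)=cP(x,y)$ for each move whose origin $p$ is not met. All other entries of $M$ are zero. Define
$$g(x,z,0)=s(x,z),\qquad g(x,z,1)=c\sum_jP(x,j)s(j,z).$$
Then $0\le g\le1$, and (1) gives $g=\mathbf 1_{\rm met}+Mg$.

Fix a shift $\kappa\in\{1-C,\,1\}$ and let
$$h=1+\kappa-g,\qquad\text{so that}\qquad \kappa\le h\le2,\quad h(a,b,0)=\kappa+d(a,b).$$
We shall preserve $h$ with a small relative error. This preserves $d$ with a relative error if $\kappa=1-C$, and with an absolute error if $\kappa=1$. We call these choices the *relative mode* and the *absolute mode*.

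The function $(I-M)h=(1+\kappa)(\mathbf 1-M\mathbf 1)-\mathbf 1_{\rm met}$ is non-negative, and it depends on $P$ only through the row sums. Let primes refer to another walk matrix $P'$ with the same zero rows. Then
$$Mh\le h,\qquad (I-M)(h'-h)=(M'-M)h'.\tag{2}$$

**Proposition 1.** *Very small changes of the walk matrix are harmless. Precisely, if $P$ and $P'$ have the same zero rows and corresponding rows are within $\lambda$ in the $\ell_1$ norm, then $|h'-h|\le2\lambda/(1-C)$.*

*Proof.* We have $g'-g=(I-M)^{-1}(M'-M)g'$ and $\|(I-M)^{-1}\|_\infty\le1/(1-c)\le2/(1-C)$. ∎

For larger changes we need a reference measure. Let $\pi$ be any row vector with
$$1\le\pi\le6N,\qquad c\,\pi P\le\pi.\tag{3}$$
One example is $\pi=\mathbf 1^{\mathsf T}(I-cP)^{-1}$. Put $\Pi(x,z,i)=\pi(x)\pi(z)$. Give every move, including those from met states, the weight $F(p,q)=c\,\pi(z)\pi(x)P(x,y)$. By (3), $\sum_pF(p,q)\le\Pi(q)$.

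Fix a starting state $o$, and let $\nu$ be row $o$ of $(I-M)^{-1}$. Define $u(p)=\nu(p)/\Pi(p)$ if $p$ is not met, and $u(p)=0$ if it is. Then
$$F(p,q)u(p)=\nu(p)M(p,q),\qquad \nu M=\nu-\mathbf 1_o.\tag{4}$$
Introduce the forward average of $h$ and the backward average of $u$:
$$\bar h([x,\omega])=\sum_yP(x,y)h([\omega,y]),\qquad \bar u(q)=\frac{\sum_pF(p,q)u(p)}{\Pi(q)}=\frac{\nu(q)-\mathbf 1_o(q)}{\Pi(q)}.$$

**Definition 1.** The *energy* of a move from $p$ to $q$ is
$$e(p,q)=u(p)\Big(\sqrt{h(q)}-\sqrt{\bar h(p)}\Big)^2+h(q)\Big(\sqrt{u(p)}-\sqrt{\bar u(q)}\Big)^2 .$$

**Proposition 2.** *The total energy exceeds the value at the starting state by at most a logarithmic factor. Precisely,*
$$\sum_{p,q}F(p,q)\,e(p,q)\le O(L)\,h(o).$$

*Proof.* For $t\ge0$ and $t'>0$, the bound $\log w\le w-1$ gives $t\log(t/t')-t+t'\ge(\sqrt t-\sqrt{t'})^2$. Hence a positive random variable $U$ satisfies
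$$\mathbb E\big(\sqrt U-\sqrt{\mathbb EU}\big)^2\le\mathbb E[U\log U]-\mathbb EU\log\mathbb EU.\tag{5}$$

*First term.* The function $\psi(t)=t\log(2/t)$ is concave and non-negative on $(0,2]$. If row $p$ of $M$ is non-zero, then $h(p)=c\bar h(p)+(1-c)(1+\kappa)$, and so $\psi(h(p))\ge c\,\psi(\bar h(p))$. Together with (5), this gives
$$\sum_qM(p,q)\Big(\sqrt{h(q)}-\sqrt{\bar h(p)}\Big)^2\le\big((I-M)\psi(h)\big)(p).$$
For a zero row the inequality holds because $\psi\ge0$. Multiply by $\nu(p)$ and sum over $p$. By (4), the first term contributes at most $\psi(h(o))\le h(o)\log(2/\kappa)$.

*Second term.* Let $\theta=\kappa/\sum_p\Pi(p)$ and $\Phi(t)=(t+\theta)\log(1+t/\theta)-t$. This function is convex and increasing on $[0,\infty)$, with $\Phi(0)=0$.

Fix $q$. Let $U$ equal $u(p)+\theta$ with probability $F(p,q)/\Pi(q)$, and $\theta$ with the remaining probability. Then (5) gives
$$\sum_pF(p,q)\Big(\sqrt{u(p)+\theta}-\sqrt{\bar u(q)+\theta}\Big)^2\le\sum_pF(p,q)\Phi(u(p))-\Pi(q)\Phi(\bar u(q)).$$
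Multiply by $h(q)$ and sum over $q$. If $p$ is met, then $\Phi(u(p))=0$. Otherwise $\sum_qF(p,q)h(q)\le\Pi(p)h(p)$ by (2). The sum is therefore at most
$$\sum_p\Pi(p)h(p)\big(\Phi(u(p))-\Phi(\bar u(p))\big).$$
We have $u(p)\le\bar u(p)$ for $p\ne o$, and $u(o)\le\bar u(o)+1/\Pi(o)$. So the last expression is at most
$$h(o)\Phi'(u(o))=h(o)\log(1+u(o)/\theta)=O(L)h(o),$$
because $u(o)\le1/(1-c)$ and $1/\theta\le N^{O(1)}$.

It remains to remove $\theta$. We have $(\sqrt t-\sqrt{t'})^2\le2(\sqrt{t+\theta}-\sqrt{t'+\theta})^2+2\theta$. The extra terms add up to $2\theta\sum F(p,q)h(q)\le4\kappa\le4h(o)$. ∎

## 4. SPARSIFICATION TECHNIQUES

The graph is sparsified in rounds. In a round, the arcs are split into well-connected pieces, their probabilities are changed at random under linear constraints, and arcs of negligible probability are sieved out. The first three subsections show that the error of a round can be charged to the energy. The fourth gives the algorithm.

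### 4.1 Splitting the Arcs into Pieces

The *length* of an arc measures how far its head lies from a typical head of the same tail:
$$\rho(x,y)=\kappa+\sum_{y'}P(x,y')\,d(y,y')\in[\kappa,2].$$
We regard a set of arcs as an undirected bipartite graph between its tails $X$ and a separate copy $Y$ of its heads.

**Definition 2.** A non-empty set $K$ of arcs is a *piece* if its unweighted bipartite graph has conductance $\Omega(\log^{-3}n)$ and there are numbers $w_K,\rho_K$ such that every $(x,y)\in K$ satisfies
$$w_K\le\pi(x)P(x,y)\le2w_K,\qquad\rho_K\le\rho(x,y)\le2\rho_K.$$

**Proposition 3.** *Suppose that $P$ has $m$ arcs, each of probability at least $\delta$. For a fixed $k=O(L^2)$, there are arc-disjoint pieces that contain at least $(m-kn)/2$ arcs and have at most $2kn$ vertices in total. Given $\pi$ and, in the relative mode, the lengths, they are found in time $\tilde O(m+n)$ with probability at least $1-n^{-3}$.*

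*Proof.* Group the arcs into at most $k$ classes by the dyadic ranges of $\pi(x)P(x,y)\in[\delta,6N]$ and of $\rho(x,y)$. In the absolute mode one may take $\rho_K=1$ throughout. Ignore the classes with fewer than $n$ arcs.

Saranurak and Wang [16] show that the vertices of a graph with $m'$ edges can be partitioned into parts that induce subgraphs of conductance at least $\phi$, with $O(\phi m'\log^3m')$ edges between the parts. Their algorithm takes time $O(m'\phi^{-1}\log^4m')$ and succeeds with high probability. Apply it to each class, with $\phi=\Theta(\log^{-3}n)$ so small that at most half of the class is lost. Each class has at most $2n$ vertices. ∎

Degrees below are taken within a piece. For a function $\alpha$ on $X$, on $Y$ or on $X\sqcup Y$, write
$$\|\alpha\|^2=\sum_x\deg(x)\,\alpha(x)^2,\qquad[\alpha]=\min_{t\in\mathbb R}\|\alpha-t\|.$$
The minimum is attained at the degree-weighted mean. A piece of conductance $\phi$ has diameter $O(\phi^{-1}\log n)\lesssim1$. By Cheeger's inequality, its normalized spectral gap is at least $\phi^2/2$. Hence every $\alpha$ on $X\sqcup Y$ satisfies
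$$[\alpha]^2\lesssim\sum_{(x,y)\in K}(\alpha(x)-\alpha(y))^2.\tag{6}$$

A *slice* is a pair $(K,\omega)$ of a piece and a context $\omega=(z,i)$. Within a slice, $u(x)$ and $\bar h(x)$ denote values at $[x,\omega]$, while $h(y)$ and $\bar u(y)$ denote values at $[\omega,y]$. For any other function $r$ on $\Omega$, we write $r_X(x)=r([x,\omega])$ and $r_Y(y)=r([\omega,y])$. Put
$$W=c\,\pi(z)w_K,\qquad J=\sum_{(x,y)\in K}e(x,y),\qquad H=\rho_K+\max_{y\in Y}h(y),\qquad\beta(y)=\frac{h(y)}H\in[0,1].$$
Different slices contain different moves, and $W\le F$ on a slice. So Proposition 2 gives
$$\sum_{\rm slices}WJ\lesssim h(o).\tag{7}$$

The energy weights the variation of $u$ by $h$, and the variation of $h$ by $u$. Either weight can be tiny on a part of a slice. The next proposition uses the triangle inequality to replace both weights by constants.

**Proposition 4.** *For every starting state and every slice there is a number $\gamma\ge0$ such that the function $v=\sqrt u-\gamma$ on $X$ satisfies*
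$$H\|v\|^2\lesssim J,\qquad H\gamma^2[\beta]^2\lesssim J.\tag{8}$$
*With the same $\gamma$, every function $r:\Omega\to[-R,R]$ satisfies*
$$H\gamma^2\big([r_X]^2+[r_Y\beta]^2\big)\lesssim J':=D+R^2J,\tag{9}$$
*where $D=\sum_{(x,y)\in K}u(x)h(y)(r_X(x)-r_Y(y))^2$.*

*Proof.* By the definition of $g$, there is a non-negative vector $\mu$ of total mass $|\mu|\le1$, depending only on $\omega$, such that
$$h(y)=\kappa+1-|\mu|+\sum_j\mu(j)\,d(j,y)\qquad\text{for all }y\in V.\tag{10}$$
Namely, $\mu=\mathbf 1_z$ if $i=1$, and $\mu=cP(z,\cdot)$ if $i=0$. Property 2 and $d\le1$ now give
$$|h(y)-h(y')|\le d(y,y'),\qquad h(y)+h(y')\ge\kappa+d(y,y').$$
Averaging the second inequality over $y'\sim P(x,\cdot)$ shows that $h(y)+\bar h(x)\ge\rho_K$ for $(x,y)\in K$.

Two heads with a common tail $x$ in $K$ satisfy
$$d(y,y')\le\rho(x,y)+\rho(x,y')\le4\rho_K.\tag{11}$$
The diameter of $K$ is $\tilde O(1)$, so $h$ varies by $\tilde O(\rho_K)$ on $Y$. Therefore $H\lesssim h(y)+\bar h(x)$ on every arc of $K$. Since $\bar h\le2h+2(\sqrt h-\sqrt{\bar h})^2$, there is a number $\Lambda\lesssim1$ with
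$$Hu(x)\le\Lambda\big(u(x)h(y)+e(x,y)\big)\qquad\text{for all }(x,y)\in K.\tag{12}$$

Call a head $y$ *low* if $h(y)<H/(2\Lambda)$. Define $\alpha=\sqrt u$ on $X$, $\alpha=0$ on low heads, and $\alpha=\sqrt{\bar u}$ on the other heads. Every arc of $K$ satisfies
$$H(\alpha(x)-\alpha(y))^2\le2\Lambda\,e(x,y).$$
For a low head this follows from (12), and for any other head it follows from Definition 1. Let $\gamma$ be the degree-weighted mean of $\alpha$. Then (6) gives the first part of (8). We also have
$$\gamma^2\le2u(x)+2v(x)^2.\tag{13}$$

Extend $\beta$ to $X$ by $\beta(x)=\min(\bar h(x)/H,1)$. The quantity $(\beta(x)-\beta(y))^2$ is at most 1, and it is also at most $4(\sqrt{h(y)}-\sqrt{\bar h(x)})^2/H$. By (13),
$$H\gamma^2\sum_{K}(\beta(x)-\beta(y))^2\le8J+2H\|v\|^2\lesssim J.$$
Now (6) gives the second part of (8).

Similarly, (13) and (12) give
$$H\gamma^2\sum_K(r_X(x)-r_Y(y))^2\le2\Lambda(D+4R^2J)+8R^2H\|v\|^2\lesssim J'.$$
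By (6), $H\gamma^2([r_X]^2+[r_Y]^2)\lesssim J'$. Finally, let $r_0$ and $\beta_0$ be the degree-weighted means of $r_Y$ and $\beta$ on $Y$. The identity $r_Y\beta-r_0\beta_0=(r_Y-r_0)\beta+r_0(\beta-\beta_0)$ shows that $[r_Y\beta]\le[r_Y]+R[\beta]$. This proves (9). ∎

### 4.2 Balanced Random Reweighting

Fix an integer $\Delta\ge4$, which will determine the final average degree. The constants hidden in $\lesssim$ never depend on it. Put
$$\zeta=1/\Delta\ \text{ in the relative mode},\qquad\zeta=1/\sqrt\Delta\ \text{ in the absolute mode}.$$
An arc is *active* if it lies in a piece in which both of its ends have degree at least $\Delta$.

For a tail $x$ of a piece $K$, fix one of its heads $y_0$ in $K$. Define a matrix, indexed by the heads of $x$ in $K$, by
$$\Gamma_{K,x}(y,y')=d(y,y_0)+d(y',y_0)-d(y,y')=\langle\xi_y-\xi_{y_0},\,\xi_{y'}-\xi_{y_0}\rangle.$$
It is positive semidefinite, and its trace is at most $8\rho_K\deg(x)$ by (11). Hence at most $\deg(x)/4$ of its eigenvalues exceed $32\rho_K$.

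**Definition 3.** A real vector $\sigma=(\sigma_{xy})$ supported on the active arcs is *balanced* if the following conditions hold in every piece $K$.

- The entries at each tail sum to zero, and so do the entries at each head.
- In the relative mode only: for each tail $x$, the vector $(\sigma_{xy})_{y:(x,y)\in K}$ is orthogonal to $(d(y,y_0))_y$ and to all eigenvectors of $\Gamma_{K,x}$ with eigenvalue above $32\rho_K$.

Within a piece, write $\sigma(\alpha,\alpha')=\sum_{(x,y)\in K}\sigma_{xy}\alpha(x)\alpha'(y)$. For a balanced $\sigma$, adding a constant to either argument does not change this form.

**Proposition 5.** *Suppose that $m>64kn\Delta$ and that the pieces are as in Proposition 3. Let $\sigma$ be a standard Gaussian vector in the space of balanced vectors. With probability at least $1-n^{-3}$, the following hold for all slices and all starting states:*

*(a) $|\sigma_{xy}|\lesssim1$ for every arc;*

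*(b) $|\sigma(\alpha,\alpha')|\lesssim\sqrt\zeta\,[\alpha][\alpha']$ for all functions $\alpha$ on $X$ and $\alpha'$ on $Y$;*

*(c) $|\sigma(v,\beta)|\lesssim\zeta\,\|v\|\,[\beta]$;*

*(d) $\big|\sum_{y:(x,y)\in K}\sigma_{xy}\beta(y)\big|\lesssim\zeta\deg(x)$ for every tail $x$;*

*(e) $\sum\sigma_{xy}^2\ge m/8$, where the sum is over all arcs.*

*Proof.* The covariance matrix of $\sigma$ is an orthogonal projection. So a fixed linear form in $\sigma$ is a centred Gaussian whose variance is at most the sum of its squared coefficients on the active arcs.

Items (a), (c) and (d) concern $n^{O(1)}$ fixed forms, since $v$ and $\beta$ do not depend on $\sigma$. Outside an event of probability $N^{-10}$, each of them is within $O(\sqrt L)$ standard deviations of zero. It suffices to bound the variances, and for (a) the bound is 1.

(c) Subtract from $\beta$ its mean $\beta_0$. The variance is at most
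$$\sum_{\deg(x)\ge\Delta}v(x)^2\sum_{\deg(y)\ge\Delta}(\beta(y)-\beta_0)^2\le\Delta^{-2}\|v\|^2[\beta]^2.$$

(d) The sum vanishes unless $\deg(x)\ge\Delta$. Its variance is then at most $\deg(x)\le\deg(x)^2/\Delta$, which settles the absolute mode.

In the relative mode, translate the vectors $\xi$ so that $\xi_{y_0}=0$. Then $d(j,y)=d(j,y_0)+d(y,y_0)-\langle\xi_j,\xi_y\rangle$. By (10) and Definition 3,
$$\sum_y\sigma_{xy}h(y)=-\sum_y\sigma_{xy}\langle\xi_y,\xi^*\rangle,\qquad\text{where }\xi^*=\sum_j\mu(j)\xi_j.$$
Here $|\xi^*|^2\le\sum_j\mu(j)|\xi_j|^2\le2h(y_0)$. We may project the coefficient vector $(\langle\xi_y,\xi^*\rangle)_y$ onto the eigenspaces of $\Gamma_{K,x}$ with eigenvalue at most $32\rho_K$, because this does not change the sum. The projection has squared norm at most
$$32\rho_K|\xi^*|^2\le64\rho_Kh(y_0)\le16H^2.$$
So the sum in (d) has standard deviation at most $4\le4\deg(x)/\Delta$.

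(b) Let $\chi$ be a standard Gaussian vector on all active arcs. In a piece, form the matrix with entries $\chi_{xy}/\sqrt{\deg(x)\deg(y)}$. The variances in any row or column sum to at most $1/\Delta$. By the tail bound for rectangular Gaussian series [19], its operator norm exceeds $t$ with probability at most $2n\exp(-t^2\Delta/2)$.

Let $\sigma^\perp$ be an independent standard Gaussian vector in the orthogonal complement of the balanced space. Both $\sigma+\sigma^\perp$ and $\sigma-\sigma^\perp$ are distributed as $\chi$, and $\sigma$ is their average. So the same tail bound holds for $\sigma$, with an extra factor 2. Take $t=O(\sqrt{L/\Delta})$ and subtract the means of $\alpha$ and $\alpha'$.

(e) In a piece $K$, the eigenvector conditions impose at most $|K|/4$ linear constraints. All other conditions, including vanishing on inactive arcs, impose at most $\Delta+2$ constraints per vertex. The balanced space thus has dimension at least
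$$\tfrac38(m-kn)-2kn(\Delta+2)\ge m/4.$$
A chi-square variable with $j$ degrees of freedom is below $j/2$ with probability at most $e^{-j/16}$. So (e) fails with probability at most $e^{-m/64}\le e^{-4n}$. ∎

### 4.3 Accuracy Estimate for One Round

For a step size $\eta>0$, define
$$P'(x,y)=P(x,y)(1+t_{xy}),\qquad t_{xy}=\frac{\eta\,w_K\,\sigma_{xy}}{\pi(x)P(x,y)}\quad\text{for }(x,y)\in K.\tag{14}$$
Outside the pieces, $t_{xy}=0$. The row sums do not change, and $\eta|\sigma_{xy}|/2\le|t_{xy}|\le\eta|\sigma_{xy}|$.

**Proposition 6.** *A round changes all values of $h$ by a relative amount of at most $\zeta$. Precisely, there is a step size $\eta$, depending only on $L$ and with $1/\eta\lesssim1$, such that every balanced $\sigma$ with properties (a)–(d) gives $|t_{xy}|\le1/2$ and*
$$|h'(p)-h(p)|\le\zeta\,h(p)\qquad\text{for all }p\in\Omega.$$

*Proof.* By (a), a small enough $\eta$ gives $|t_{xy}|\le1/2$, so $P'$ is a walk matrix. Write $h'=(1+r)h$. We bound simultaneously the size and the energy of the error $r$:
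$$R=\max_p|r(p)|,\qquad Z^2=R^2+\max_o\frac1{h(o)}\sum_{\rm slices}WD.$$
Here $D$ is as in Proposition 4. By (7) and the Cauchy–Schwarz inequality, every starting state $o$ satisfies
$$\sum WJ'\lesssim Z^2h(o),\qquad\sum W\sqrt{JJ'}\lesssim Z\,h(o).\tag{15}$$

On a slice, put $\beta'=h'/H=\beta+r_Y\beta$. By (2) and (14), every function $\alpha$ on $\Omega$ satisfies
$$\sum_p\nu(p)\alpha(p)\big((I-M)(hr)\big)(p)=\eta\sum_{\rm slices}WH\,\sigma(u\alpha_X,\beta').\tag{16}$$
Met states contribute to neither side, since their rows in $M'-M$ and their values of $u$ vanish. By (d) and (a),
$$\Big|\sum_y\sigma_{xy}\beta'(y)\Big|\lesssim(\zeta+R)\deg(x).\tag{17}$$

*Size of the error.* For $\alpha=1$, the left side of (16) is $h(o)r(o)$. Substitute $u=\gamma^2+2\gamma v+v^2$. The constant $\gamma^2$ contributes nothing, so
$$\sigma(u,\beta')=\sigma(v^2,\beta')+2\gamma\,\sigma(v,\beta)+2\gamma\,\sigma(v,r_Y\beta).$$
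Bound the three terms by (17), (c) and (b), respectively, and apply Proposition 4. This gives
$$H|\sigma(u,\beta')|\lesssim(\zeta+R)J+\zeta J+\sqrt{\zeta JJ'}.$$
Sum over the slices, use (7) and (15), and maximize over $o$. We obtain
$$R\lesssim\eta\big(\zeta+R+\sqrt\zeta\,Z\big).\tag{18}$$

*Energy of the error.* We have
$$\sum_{\rm slices}WD\le\sum_{p,q}\nu(p)M(p,q)h(q)\big(r(p)-r(q)\big)^2\le2\sum_p\nu(p)r(p)\big((I-M)(hr)\big)(p).$$
The first inequality follows from (4). For the second, expand the square, and use $Mh\le h$ on the terms with $r(p)^2$ and $\nu M\le\nu$ on the terms with $r(q)^2$.

Now apply (16) with $\alpha=r$, and write $ur_X=v^2r_X+\gamma(2vr_X+\gamma r_X)$. By (17), (b) and Proposition 4,
$$\begin{aligned}H|\sigma(ur_X,\beta')|&\lesssim R(\zeta+R)H\|v\|^2+\sqrt\zeta\,H\big(2R\|v\|+\gamma[r_X]\big)\,\gamma\big([\beta]+[r_Y\beta]\big)\\&\lesssim R(\zeta+R)J+\sqrt{\zeta J'}\,\big(\sqrt J+\sqrt{J'}\big).\end{aligned}$$
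Sum over the slices and maximize over $o$. Since $\zeta\le1$ and $R\le Z$,
$$Z^2-R^2\lesssim\eta\big(R\zeta+R^2+\sqrt\zeta Z+\sqrt\zeta Z^2\big)\lesssim\eta(\zeta+Z^2).\tag{19}$$

*Combining the two bounds.* The factors hidden in (18) and (19) depend on neither $\eta$ nor $\Delta$. Choose $\eta$ so that its product with each of them is at most $1/10$. Then (19) gives $Z\le2R+\sqrt\zeta$. Substituting this into (18) gives $R\le(2\zeta+3R)/10$, and hence $R\le\zeta$. ∎

### 4.4 The Sparsification Algorithm

To *sieve* a walk matrix, delete every arc of probability below $\delta$ and add its probability to a largest entry of the same row. That entry is at least $1/n>\delta$, so no row becomes zero.

Take $\eta$ from Proposition 6 and put
$$T=\big\lceil256\,\eta^{-2}\log(4/\delta)\,\log\big(n^2\log(4/\delta)\big)\big\rceil\lesssim1.$$
Let $\Delta=\lceil20T/\varepsilon\rceil$ in the relative mode and $\Delta=\lceil20T/\varepsilon\rceil^2$ in the absolute mode. In both modes, $T\zeta\le\varepsilon/20$.

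**Algorithm 1** SimRank sparsification

```
Input:  walk matrix P, C, ε, mode
Output: walk matrix of a reweighted subgraph
1: Sieve P
2: while P has more than 64knΔ arcs do
3:    Compute π and, in the relative mode, d for the current P
4:    Find the pieces
5:    Draw a standard Gaussian balanced vector σ
6:    if the sum of all t_xy is positive then σ ← −σ
7:    P ← P′
8:    Sieve P
9: end while
```

- In line 3, $\pi$ is any vector satisfying (3).
- Line 4 uses Proposition 3, and line 5 uses Definition 3.
- Lines 6 and 7 refer to (14). Changing the sign of $\sigma$ preserves properties (a)–(e).
- The algorithm reports failure if some $|t_{xy}|$ exceeds $1/2$ or if $T$ rounds do not suffice.

**Theorem 1.** *For every weighted directed graph on $n$ nodes, every $0<C<1$ and every $0<\varepsilon\le1/2$, there is a reweighted subgraph with $\tilde O(n/\varepsilon)$ links whose SimRank $\hat s$, for the same $C$, satisfies*
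$$|\hat s(a,b)-s(a,b)|\le\varepsilon\,\big(1-s(a,b)\big)\qquad\text{for all }a,b.$$
*Every node that has in-links keeps at least one. In the relative mode, Algorithm 1 finds such a subgraph in polynomial time with probability at least $1-1/n$.*

*Proof.* We analyse both modes. The loop is entered only if $n>64k\Delta$, and then $T\le n$. So with probability at least $1-1/n$, the conclusions of Propositions 3 and 5 hold in each of the first $T$ rounds. Assume that they do.

*Number of rounds.* Let $\Psi=\sum_{\rm arcs}\log(4P(x,y)/\delta)$. At the start of a round with $m$ arcs,
$$m<\Psi\le m\log(4/\delta).$$
For $|t|\le1/2$ we have $\log(1+t)\le t-t^2/4$. By line 6 and (e), line 7 decreases $\Psi$ by at least $\frac14\sum t_{xy}^2\ge\eta^2m/128$.

Line 8 does not increase $\Psi$. Indeed, a deleted arc has probability at least $\delta/2$, so its term is at least $\log2$. The term of the receiving arc grows by at most $n\delta<\log2$.

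Each round thus multiplies $\Psi$ by at most $1-\eta^2/(128\log(4/\delta))$. Initially $\Psi\le n^2\log(4/\delta)$, so the loop ends within $T$ rounds. It would do so even with half of this decrease. At most $64kn\Delta$ arcs remain.

*Accuracy.* By Proposition 6, the relative changes of $h$ in line 7 add up to at most $T\zeta\le\varepsilon/20$. Each arc is deleted at most once. By Proposition 1 and $h\ge1-C$, the relative changes caused by all sieves add up to at most $4\delta n^2/(1-C)^2=\varepsilon/25$. The final $h$ is therefore within a factor $1\pm\varepsilon/8$ of the initial one, and so
$$|\hat s(a,b)-s(a,b)|\le\tfrac\varepsilon8\big(\kappa+d(a,b)\big).\tag{20}$$
In the relative mode, $\kappa\le d(a,b)$ for $a\ne b$ by Property 1, and $\Delta=\tilde O(1/\varepsilon)$. This gives the stated accuracy and size.

*Time.* There are at most $n$ rounds. Each solves the linear system (1) and performs linear algebra in dimension $O(n^2)$. ∎

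**Theorem 2.** *Given a weighted directed graph with $n$ nodes and $m$ links, $0<C<1$ and $0<\varepsilon\le1/2$, a reweighted subgraph with $\tilde O(n/\varepsilon^2)$ links can be found in time $\tilde O(m+n)$, with probability at least $1-1/n$, such that $|\hat s(a,b)-s(a,b)|\le\varepsilon$ for all $a,b$ and all decay factors in $(0,C]$.*

*Proof.* Run Algorithm 1 in the absolute mode, which uses no scores.

*Accuracy.* Take a grid of $O(N)$ decay factors in $(0,C]$ with spacing at most $\varepsilon(1-C)/4$. Condition (3), the pieces and the balanced space remain valid for every smaller decay factor, and so do all the estimates above with the same $N$. The union bound in Proposition 5 can include the whole grid at the cost of a constant factor in (c) and (d). Hence (20) gives an error of at most $\varepsilon/4$ at every grid point.

By Property 1 and the inequality $tC^{t-1}\le1/(1-C)$, every score is $\frac1{1-C}$-Lipschitz in the decay factor on $(0,C]$. The error is thus at most $3\varepsilon/4$ everywhere.

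*Time.* There are $\tilde O(1)$ rounds, and only lines 3 and 5 need attention. Row or column diagonally dominant linear systems can be solved, with high probability, in time linear in the number of non-zero entries, up to factors polylogarithmic in the dimension, the condition number and the inverse accuracy [5]. The same holds for undirected Laplacian systems [17].

In line 3, solve $\pi(I-cP)=2\cdot\mathbf 1^{\mathsf T}$ with a residual of at most 1 in each entry. The condition number is $N^{O(1)}$. All entries of $\pi(I-cP)$ then lie in $[1,3]$, which implies (3).

In line 5, the balanced vectors of a piece are the circulations on its active arcs, oriented from $X$ to $Y$. Projecting a Gaussian vector onto them takes one Laplacian solve. Perform it with accuracy $N^{-A}$ for a large constant $A$, and renormalize the rows of $P'$. Each entry is then within a factor $1\pm N^{-A+O(1)}$ of its value under the exact projection, taken with the same sign. This costs less than half of the decrease of $\Psi$. By Proposition 1, it adds less than $\varepsilon/4$ to the total error. ∎

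Theorem 1 has two direct consequences.

**Corollary 1.** *For given $C$ and $\varepsilon$, all SimRank distances of a weighted directed graph can be stored with relative error $\varepsilon$ in $\tilde O(n/\varepsilon)$ bits.*

*Proof.* In each row of the subgraph, round all entries but one down to multiples of $\delta$, and let the remaining entry complete the sum. An arc then takes $O(L)$ bits. By Proposition 1, the scores change by at most $4n\delta/(1-C)\le\varepsilon(1-C)/25$, for which (20) leaves room. ∎

**Corollary 2.** *Suppose that $P$ has no zero rows and that all expected meeting times $\tau(a,b)=\mathbb E\,t_{ab}$ are finite, with maximum $\tau_{\max}$. Then some reweighted subgraph with $(n/\varepsilon)\operatorname{polylog}(n\tau_{\max}/\varepsilon)$ links preserves all of them within a factor $1\pm\varepsilon$.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/4$ and $1-C=\varepsilon/(8\tau_{\max})$. In either graph put $\tau_C=d/(1-C)$. By Property 1, $\tau_C\le\tau$. Hence $\tau_C\le2\tau_{\max}$ in the original graph and, by Theorem 1, also in the subgraph. For $a\ne b$, both graphs therefore satisfy
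$$\tau_C(a,b)=1+C\sum_{i,j}P(a,i)P(b,j)\tau_C(i,j)\ge1-\frac\varepsilon4+\sum_{i,j}P(a,i)P(b,j)\tau_C(i,j).$$
Iterating gives $\tau_C(a,b)\ge(1-\varepsilon/4)\,\mathbb E\min(t_{ab},\ell)$ for every $\ell$. So $(1-\varepsilon/4)\tau\le\tau_C\le\tau$ in both graphs. Their values of $\tau_C$ agree within a factor $1\pm\varepsilon/4$, and the claim follows. ∎

## 5. RELATED WORK

Work on SimRank after [12] has mostly concerned fast queries, for example through linearization [14] and high-precision single-source algorithms [21]. The closest earlier results on the size of a representation are indices. The fingerprints of Fogaras and Rácz [8] need a number of samples per node proportional to $1/\varepsilon^2$. SLING, by Tian and Xiao [18], uses $O(n/\varepsilon)$ space for absolute error and constant $C$, with a hidden factor polynomial in $1/(1-C)$. Theorem 1 and Corollary 1 give relative error and a polylogarithmic dependence on $1/(1-C)$, and the representation is itself a subgraph. Unlike an index, it does not come with a fast query procedure. Vattani, Chakrabarti and Gurevich [20] study subgraphs that preserve personalized PageRank, which concerns a single walk.

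Spectral sparsification was introduced by Spielman and Teng [17] and extended to Eulerian directed graphs by Cohen et al. [6]. Ahmadinejad et al. [1] strengthened it to singular-value approximation, and Anand [2] gives optimal-size sparsifiers of that kind. These sparsifiers control bilinear forms, and their size grows as $n/\varepsilon^2$. Chu et al. [4] preserve all effective resistances of an undirected graph with nearly $n/\varepsilon$ edges. We know of no earlier sparsifier with a relative-error guarantee for SimRank distances or meeting times, even on undirected graphs.

Several of our tools come from this literature and its neighbours:

- Degree-preserving changes within bipartite expanders are used in [1].
- The gain from $\Delta^{-1/2}$ to $\Delta^{-1}$ for fixed test vectors, as in Proposition 5(c), is the idea behind spectral sketches [3]. Chu et al. [4] combine it with a weaker uniform bound for second-order terms.
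- Small projected random reweightings, with a potential argument that drives weights to zero, are due to Jambulapati et al. [9]. Gaussian steps in a subspace go back to Lovett and Meka [13].
- The second condition in Definition 3 follows the use of discrepancy for kernel coresets [15] and the removal of large eigenvectors in [11].
- Comparing entropy with the variation of a square root, as in (5), is standard for Markov chains [7].

What this paper adds is the analysis of the stopped pair of walks. It consists of the doubly weighted energy estimate (Proposition 2), its localization through the SimRank metric (Proposition 4), and the joint bound on the size and energy of the error (Proposition 6).

## 6. LOWER BOUNDS

**Proposition 7.** *The sizes in Theorem 1 and its corollaries are optimal up to the polylogarithmic factors. Precisely, let $C\ge1/2$ and $1/n\le\varepsilon\le1/8$. In the worst case, preserving all scores with absolute error $\varepsilon$ requires $\Omega(n/\varepsilon)$ links in a reweighted subgraph, and $\Omega(n/\varepsilon)$ bits in any encoding. Preserving expected meeting times with relative error $\varepsilon$ can require $\Omega(n/\varepsilon)$ links even when $\tau_{\max}=2$.*

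*Proof.* Let $q=\lfloor n/3\rfloor$ and $\ell=\lfloor1/(8\varepsilon)\rfloor$, so that $q\ge2\ell$. Take nodes $a_i,b_i,y_i$ for $1\le i\le q$, and leave any other nodes isolated. Let $I(y_j)=\emptyset$ and $I(b_j)=\{y_j\}$. Let each $I(a_i)$ be an arbitrary set of $\ell$ of the nodes $y_j$.

Then $s(a_i,b_j)=C/\ell\ge4\varepsilon$ if $y_j\in I(a_i)$, and $s(a_i,b_j)=0$ otherwise. In a subgraph without the link $(y_j,a_i)$, this score is zero for any weights. So all $q\ell$ such links are needed. The approximate scores also determine all sets $I(a_i)$, for which there are $\binom q\ell^q\ge2^{q\ell}$ choices.

For meeting times, give every node that has no in-neighbours the single in-neighbour $y_1$. All walks are then at $y_1$ after two steps. For $y_j\in I(a_i)$ we have $\tau(a_i,b_j)=2-1/\ell$. Without the link $(y_j,a_i)$, this time is at least $2>(1+\varepsilon)(2-1/\ell)$. ∎

Since $d\le1$, the bounds for absolute error also apply to relative error in $d$. Taking $\varepsilon=1/n$ shows that exact preservation can require $\Omega(n^2)$ links.

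**Proposition 8.** *Reweighting is necessary in Theorem 1. Precisely, for $n=2q+1\ge5$ and $1-C=1/(20q)$, there is an unweighted graph in which every unweighted subgraph that preserves $d$ with relative error $1/2$ has at least $q^2/2$ links.*

*Proof.* Take nodes $b,y_1,\dots,y_q,a_1,\dots,a_q$. Let $I(b)=\{b\}$, $I(y_j)=\{b\}$ for $j<q$, $I(y_q)=\emptyset$, and $I(a_i)=\{y_1,\dots,y_q\}$. Then $d(y_j,b)=1-C$ for $j<q$, and $0.95/q\le d(a_i,b)\le1.1/q$.

The subgraph must keep all links leaving $b$, since otherwise $d(y_j,b)$ becomes 1 for some $j<q$. Each $a_i$ must keep some link, since otherwise $d(a_i,b)$ becomes 1. It must keep the link from $y_q$, since otherwise $d(a_i,b)$ drops to at most $2(1-C)=0.1/q$. If it keeps $\ell$ links in all, its distance to $b$ is at least $C/\ell$. Hence $0.95/\ell\le1.65/q$, and $\ell\ge q/2$. ∎

## 7. FUTURE WORK

Our subgraphs keep all nodes. The splitting proposed in [12] would also benefit from subgraphs that serve only some of the pairs and have far fewer nodes, and we do not determine their optimal size. We also do not know whether the dependence on $\log\frac1{1-C}$ can be removed, or whether the subgraph of Theorem 1 can be found in nearly linear time.

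The output of Algorithm 1 is directed even when the input is undirected. The powers of $L$ in our bounds are large, and we have not tried to reduce them or tested the algorithm in practice.

## 8. CONCLUSION

For $C\ge1/2$ and $1/n\le\varepsilon\le1/8$, the number of weighted links needed to preserve SimRank is $n/\varepsilon$ in the worst case, up to a factor polylogarithmic in $n/(\varepsilon(1-C))$. This holds for arbitrary directed graphs, and it holds even if every distance $1-s(a,b)$ must be kept with relative error $\varepsilon$. The length of the walks enters only through its logarithm, because the error of a balanced reweighting is bounded by the energy of the pair of walks.
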